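# Recovering Label Distributions from Ties: Sharp Error Rates for Ranking with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of labels is cheaper to annotate than a label distribution, but it does not determine one. For $m$ labels with independent uniform description degrees, the EAE (expected approximation error) of a strict ranking tends to $1/3$. In this paper, we study an expert who reports a tie exactly when two degrees differ by at most a margin $\delta\le 1/2$. We prove that the mean EAE is then of exact order
$$\delta^2+\frac{\log m}{m}+\frac1{(1+m\delta)^2}.$$
An expert with $\delta=m^{-1/2}$ thus leaves error $\Theta(\log m/m)$, far less than an expert who distinguishes every pair. With two margins, of orders $m^{-2/3}$ and $m^{-1/3}$, the error is $\Theta(1/m)$. This is optimal among all annotation forms with $(O(m))^m$ outcomes. A polynomial-time estimator attains these two rates without knowing the margins or the density of the degrees, provided that the degrees are i.i.d. with a Lipschitz density bounded away from zero. In that setting, a strict ranking has minimax error $\Theta(m)$.

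## 1 Introduction

A label distribution records how strongly each label describes an instance [2]. Annotating these degrees directly is expensive, so label enhancement [3] tries to recover them from cheaper annotations. The basic theoretical question is when the recovered degrees converge to the true ones.

Lu and Jia [1] proposed to annotate a strict ranking of the $m$ relevant labels, and introduced EAE to measure what an annotation leaves undetermined. At zero margin, their formulas give $m/6$ for logical labels and $m/(3(m+1))$ for a ranking. This is a large improvement, but the error does not vanish. The guarantee also depends on the uniform prior, since an increasing transformation of the degrees does not change their ranking.

Their model contains a margin $\delta$ below which the expert cannot tell two degrees apart. They assume that no two relevant labels are that close, and they list ties as a limitation. Under the uniform prior on $[0,1]^m$, the probability of having no tie is $(1-(m-1)\delta)_+^m$, which tends to zero once $\delta\gg m^{-2}$. We therefore investigate what the ties reveal. Because every comparison uses the same margin, the pattern of ties carries a unit of length, which a strict ranking lacks.

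On the one hand, we determine the order of the mean EAE for every margin $\delta\le1/2$, and we show that two suitable margins reach the limit imposed by the number of possible annotations. On the other hand, we give an estimator that needs neither the margins nor the prior. Table 1 summarizes the results, all of which assume a noiseless expert with fixed margins.

**Table 1:** Order of the total squared error. The first two entries in the uniform column are from [1].

| Annotation | Uniform degrees | Unknown Lipschitz density, bounded below (minimax) |
|---|---|---|
| Logical labels | $m$ | $m$ |
| Strict ranking | $1$ | $m$ |
| One margin, $m^{-1/2}$ | $(\log m)/m$ | $(\log m)/m$ |
| Two margins, $m^{-2/3}$ and $m^{-1/3}$ | $1/m$ | $1/m$ |

## 2 Theoretical analysis

### 2.1 Preliminary

Let $z\in[0,1]^m$ be the label description vector of the $m\ge2$ relevant labels. The label distribution is $z/\|z\|_1$. Lu and Jia use $[\delta,1]^m$. An affine change of scale converts their margin to $\delta/(1-\delta)$, so Theorem 1 below also holds in their convention for $\delta\le1/3$.

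**Assumption 1** *The expert has $k\in\{1,2\}$ margins $0<\delta_1<\dots<\delta_k\le1/2$. For all labels $i,j$ and each $l\le k$, the annotation records whether $z_i-z_j>\delta_l$.*

For $k=1$ we write $\delta=\delta_1$, and the possible answers are "more", "less" and "tied". Ties need not be transitive. For $k=2$, the expert may also answer "much more" or "much less".

**Definition 1** *An annotation form is a measurable map $r$ from $[0,1]^m$ to a finite set. The EAE of an outcome is $\mathbb E\|z-z'\|_2^2$, where $z,z'$ are independent and uniform on its preimage. The mean EAE is its average over the outcome of a uniform $z$:*
$$\bar\epsilon=2\,\mathbb E\big\|z-\mathbb E[z\mid r(z)]\big\|_2^2. \tag{1}$$

The EAE of an outcome is Definition 1 of [1] with equal implicit and explicit margins. We call $\mathbb E\|\hat z-z\|_2^2$ the *risk* of an estimator $\hat z$. By (1), $\bar\epsilon/2$ is the smallest risk under the uniform prior, and revealing extra information cannot increase it.

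For $K\ge2$, let $\mathcal P_K$ be the set of $K$-Lipschitz densities $p$ on $[0,1]$ with $1/K\le p\le K$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants. These, like $c$ and $C$, depend only on $K$ and on the constants in the hypotheses.

### 2.2 Theoretical results

We first give the error of a ranking with ties. Define
$$\Phi(m,\delta)=\delta^2+\frac{\log m}{m}+\frac1{(1+m\delta)^2}.$$

**Theorem 1** *For one margin, all $m\ge2$ and all $0<\delta\le1/2$, we have $\bar\epsilon\asymp\Phi(m,\delta)$ with absolute constants. Algorithm 1 with unit weights, which is not given $\delta$, has risk $\lesssim\Phi(m,\delta)$ under the uniform prior.*

**Corollary 1** *As $m\to\infty$, the mean EAE tends to zero if and only if $\delta\to0$ and $m\delta\to\infty$. Its smallest order is $(\log m)/m$, attained exactly when $(m\log m)^{-1/2}\lesssim\delta\lesssim(\log m/m)^{1/2}$.*

The corollary is immediate from the formula. To interpret the formula, cut $[0,1]$ into layers of length $\delta$ and stack them. Each label is constrained by its neighbours in its own layer and in the adjacent layers. The constraints resemble an $m\delta\times\delta^{-1}$ grid, and for $m\delta\ge1$ the quantity $m\Phi$ has the order of that grid's largest effective resistance. A strict ranking corresponds to a path. A second margin gives a three-dimensional grid, whose resistance is bounded.

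**Theorem 2** *(a) Every annotation form with at most $Q$ outcomes of positive probability has $\bar\epsilon\gtrsim mQ^{-2/m}$. Under Assumption 1, one may take $Q=(ekm)^m$.*

*(b) If $\delta_1\asymp m^{-2/3}$ and $\delta_2\asymp m^{-1/3}$, then $\bar\epsilon\asymp1/m$.*

Comparisons with five possible answers are therefore as accurate, up to a constant, as an exact rating of every label on an $m$-level scale. Next we remove the uniform prior.

**Theorem 3** *Let $z_1,\dots,z_m$ be i.i.d. with an unknown density $p\in\mathcal P_K$.*

*(a) The minimax risk from a strict ranking is $\asymp m$.*

*(b) For one margin with $C(\log m)/m\le\delta\le1/4$, where $C=C(K)$ is sufficiently large, Algorithm 1 with density weights has risk $\lesssim(1+m\delta^2)\Phi(m,\delta)$. The minimax risk is $\gtrsim\Phi(m,\delta)+m\delta^4$, even if $\delta$ is known. In particular, it is $\asymp\Phi(m,\delta)$ when also $\delta\le m^{-1/2}$.*

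*(c) For the margins of Theorem 2(b), the same algorithm has risk $\lesssim1/m$, which is minimax optimal up to a constant.*

These annotations need no more comparisons, in order, than sorting does.

**Proposition 1** *If the degrees are i.i.d. with density in $\mathcal P_K$, the annotation of Assumption 1 can be obtained with $O(m\log m)$ adaptive pairwise comparisons in expectation.*

The logarithm in Theorem 1 does not follow from counting outcomes. We obtain it from the following inequality.

**Lemma 1** *Let $P=\{x\in\mathbb R^m:s_e(x)>0\text{ for all }e\}$ be nonempty and bounded, where the $s_e$ are finitely many affine functions with gradients $a_e$. Put $H(x)=\sum_ea_ea_e^\top/s_e(x)^2$. If $X$ is uniform on $P$, then for every $\theta\in\mathbb R^m$,*
$$\operatorname{Var}(\theta^\top X)\ge\tfrac14\,\mathbb E\big[\theta^\top H(X)^{-1}\theta\big].$$

All proofs are in the appendix.

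## 3 Algorithms

We estimate one degree at a time, treating the other labels as a sample. We first normalize the problem, then construct the estimator, and finally state the two bounds that control its error.

### 3.1 Preprocessing

Call two labels *twins* if they have identical comparisons with every label. The annotation orders the classes of twins. We order each class uniformly at random, and assign degrees $0$ and $1$ to the lowest and highest labels, which we call *anchors*.

**Lemma 2** *At the cost of a constant factor and an additive $O(1/m)$ in the risk, we may assume that the true strict ranking is given, that the anchors have degrees $0$ and $1$, and that the other degrees are i.i.d. The reduction replaces $\mathcal P_K$ by $\mathcal P_{K^2}$ and preserves the uniform density. It multiplies the margins by a common factor, which lies in $[1,2]$ except with probability $O(e^{-cm})$.*

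From now on we identify a label with its degree.

### 3.2 Control variates from ties

Fix a target label $z_*$ that is not an anchor. From the other non-anchor labels, choose by index four disjoint groups $G_1,\dots,G_4$, each of size $N=\lfloor(m-3)/4\rfloor$. The *knots* $G_1\cup\{0,z_*,1\}$ cut $(0,1]$ into half-open *gaps* $(a,b]$.

For each $l$, let $u_l$ be a function on $\mathbb R$ that is constant on each gap and is nonzero only on gaps with $b+\delta_l<1$. For $\gamma\in\mathbb R$, put
$$f(t)=\mathbb I(t\le z_*)-\gamma+\sum_{l=1}^k\big(u_l(t)-u_l(t-\delta_l)\big),\qquad t\in(0,1]. \tag{2}$$
Each difference in the sum integrates to zero, whatever the margin is. Hence
$$z_*=\gamma+\int_0^1f(t)\,dt. \tag{3}$$
We can evaluate $f$ at any label from its comparisons with the knots. So we can estimate (3) by a sample mean, after choosing $\gamma$ and the $u_l$ to make $f$ small.

A *cell* is a tuple $e=(I_0,\dots,I_k)$ in which $I_0$ is a gap and each $I_l$ is a gap or $(-\infty,0]$, subject to $I_0\cap(I_l+\delta_l)\ne\varnothing$ for every $l$. These conditions can almost surely be read from the annotation. Each $t\in(0,1]$ belongs to exactly one cell, the one with $t\in I_0$ and $t-\delta_l\in I_l$. Some cells may contain no point. For every cell, define
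$$f_e=\mathbb I\big(I_0\subseteq(0,z_*]\big)-\gamma+\sum_l\big(u_l(I_0)-u_l(I_l)\big).$$

### 3.3 The estimator

**Algorithm 1** Recovery from ties

1. Preprocess as in Section 3.1. Perform steps 2–5 for each target $z_*$.
2. Count the number $N_e$ of labels of $G_2$ in each cell $e$.
3. Choose $\gamma,u_1,\dots,u_k$ to minimize $\sum_e(1+N_e)f_e^2$.
4. For *unit weights*, set $w=1$. For *density weights*, set $w(t)=(N+1)/(1+|G_4\cap W_t|)$. Here $W_t=(t,t+\delta_1)$ if $t+\delta_1<1$, and $W_t=(t-\delta_1,t)$ otherwise.
5. Return $\hat z_*=\gamma+\sum_{t\in G_3}f(t)w(t)\big/\sum_{t\in G_3}w(t)$, clipped to $[0,1]$.

(If $N<1$, return $1/2$ for every label.) Step 3 is a least-squares problem of polynomial size. No step uses the numerical value of a margin.

The error is governed by a deterministic version of step 3. Let $F$ be given by (2) with each $u_l$ replaced by a function $U_l\in H^1(\mathbb R)$ that vanishes outside $(0,1-\delta_l)$. Define
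$$R=1+\inf_{\gamma,U_1,\dots,U_k}\Big\{m\int_0^1F^2+\frac1m\sum_l\int (U_l')^2\Big\}. \tag{4}$$

**Lemma 3** *Conditionally on $z_*$, the function chosen in step 3 satisfies $\mathbb E\int_0^1f^2\lesssim R/m$.*

**Lemma 4** *The following bounds hold uniformly in $z_*$. We always have $R\lesssim m$. For one margin with $1/m\le\delta\le1/2$, we have $R\lesssim m\Phi(m,\delta)$. For the margins of Theorem 2(b), we have $R\lesssim1$.*

## 4 Related work

The EAE criterion and the margin come from Lu and Jia [1]. Later papers treat tie-allowed rankings [4] and ternary labels [5]. To our knowledge, they do not exploit intransitive ties or obtain the rates above.

The one-margin annotation is a semiorder in the sense of Luce [6]. Using a just-noticeable difference as a unit goes back to Fechner and Edgeworth. The periodic ambiguity of such a scale, which produces our terms $\delta^2$ and $m\delta^4$, is also classical [7].

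The graph of ties is a one-dimensional random geometric graph. Arias-Castro et al. [8] estimate latent distances from graph distances. In our setting their bound is $O(\delta+(\log m)/(m\delta))$, which is at best $O(\sqrt{\log m/m})$. At $\delta=m^{-1/2}$, Theorem 1 gives root mean squared error $\Theta(\sqrt{\log m}/m)$ per label. Their bound is uniform over pairs and over well-spread configurations, whereas ours is an average. Reconstruction in the plane and in higher dimensions is studied in [9, 10].

Several ideas in the proofs have precedents. The link between estimation error and effective resistance is known for a fixed graph with independent additive noise [11]. Here the graph is itself the observation. Our lower bound is of Mermin–Wagner type, and moving tightly constrained points together follows Richthammer [12] and Miłoś and Peled [13]. Lemma 1 combines integration by parts with the standard self-concordance calculation for the logarithmic barrier. Sample splitting, control variates and leave-one-out bounds are standard tools.

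## 5 Limitations and conclusion

**Limitations.** 1) The expert applies the same margins to every pair, without noise. We do not treat fluctuating margins. 2) The guarantees are averages over independent degrees. They cannot hold for every $z$: Theorem 2 of [8] gives nearly equally spaced configurations on which distance errors of order $1/(m\delta)$ are unavoidable. 3) We do not optimize constants or report experiments, so we make no numerical claim for small label sets. 4) The bounds in Theorem 3(b) match up to constants except when $1<m\delta^2<\log m$, where they differ by at most $O(\sqrt{\log m})$.

**Conclusion.** For independent degrees and a consistent expert, ties can make the total recovery error vanish, while a strict ranking cannot. The best single margin gives $\Theta(\log m/m)$, and two margins give the optimal $\Theta(1/m)$. Both rates are attainable in polynomial time with unknown margins and an unknown density in $\mathcal P_K$.

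## A Appendix

We assume throughout that $m$ is large. For bounded $m$, the upper bounds are trivial, and the lower bounds follow from Theorem 2(a), whose proof is independent of the rest.

### A.1 Proof of Lemma 1

Since $P$ is bounded, $H$ is uniformly positive definite on $P$. Write $\|y\|_x^2=y^\top H(x)y$.

Suppose that $V$ is a smooth vector field on $P$ with $\|V\|_x$ and $\operatorname{div}V$ bounded. Then
$$\int_P\operatorname{div}V=0. \tag{5}$$
Indeed, $|a_e^\top V|\le s_e\|V\|_x$. The flux through the boundary of $\{s_e>\eta\text{ for all }e\}$ is therefore $O(\eta)$, and we let $\eta\to0$.

Put $v=H^{-1}\theta$, so that $\|v\|_x^2=\theta^\top v$ is bounded. Differentiating $Hv=\theta$ gives the Jacobian
$$Dv=H^{-1}\sum_e\beta_e\frac{a_ea_e^\top}{s_e^2},\qquad \beta_e=\frac{2a_e^\top v}{s_e}.$$
Let $W$ be the matrix with columns $H^{-1/2}a_e/s_e$. Then $WW^\top=I$, and
$$S:=H^{1/2}(Dv)H^{-1/2}=W\operatorname{diag}(\beta)W^\top$$
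is symmetric. Consequently,
$$\operatorname{tr}\big((Dv)^2\big)=\|S\|_F^2\le\sum_e\beta_e^2=4\,\theta^\top v. \tag{6}$$
In particular, $\operatorname{div}v=\operatorname{tr}S$ and $\|(Dv)v\|_x=\|SH^{1/2}v\|_2$ are bounded.

The field $(\operatorname{div}v)v-(Dv)v$ has divergence $(\operatorname{div}v)^2-\operatorname{tr}((Dv)^2)$. With $q=\mathbb E\,\theta^\top v$, equations (5) and (6) give $\mathbb E(\operatorname{div}v)^2\le4q$. Applying (5) to the field $\theta^\top(x-\mathbb EX)\,v$ gives
$$q=-\mathbb E\big[\theta^\top(X-\mathbb EX)\operatorname{div}v\big]\le2\sqrt{q\operatorname{Var}(\theta^\top X)}.$$
Hence $\operatorname{Var}(\theta^\top X)\ge q/4$. $\square$

### A.2 Proof of Lemma 2

The observable score $\sum_{l,j}\big(\mathbb I(z_i-z_j>\delta_l)-\mathbb I(z_j-z_i>\delta_l)\big)$ is a sum of nondecreasing functions of $z_i$. It is equal for two labels exactly when they are twins, so it orders the classes correctly.

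If $z_i<z_{i'}$ are twins, no label lies in either interval $(z_i,z_{i'})\pm\delta_1$. Since $\delta_1\le1/2$, the set $(I+\delta_1)\cup(I-\delta_1)$ meets $[0,1]$ in length at least $|I|/2$ for every interval $I\subseteq[0,1]$. Conditioning on $z_i$, we obtain
$$\Pr(i\text{ has a twin at distance}>s)\le2e^{-(m-1)s/(2K)}. \tag{7}$$

Let $\tilde z$ be the rearrangement of $z$ whose ranking is the randomly completed one. It arises from a uniform permutation within each class. Such permutations preserve the annotation and the product density. Thus $\tilde z$ has the same law and the same annotation as $z$, and its ranking is known. By (7), $\mathbb E\|\tilde z-z\|_2^2\lesssim1/m$.

Now condition on the lowest and highest labels and on their values $z_-,z_+$. The other degrees are i.i.d. from $p$ restricted to $(z_-,z_+)$. Map this interval affinely onto $(0,1)$. The new density lies in $\mathcal P_{K^2}$, and it is uniform if $p$ is. Each coordinate moves by at most $z_-+1-z_+$, whose second moment is $O(m^{-2})$.

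The margins are divided by $z_+-z_-$, which is at least $1/2$ except with probability $O(e^{-cm})$. Estimates lie in $[0,1]$, so the exceptional event adds only $O(me^{-cm})$ to the risk. $\square$

### A.3 Proof of Lemma 3

**A feasible solution.** Choose $\gamma,U_l$ for which the expression in braces in (4) is at most $R$. On each gap $(a,b]$, set $u_l=U_l(b)$. This choice is admissible, and we denote its cell values by $f_e^\circ$.

Consider a cell whose intervals have right endpoints $b,b_1,\dots,b_k$, and put $t_l=(b-\delta_l)_+$. Then
$$f_e^\circ=F(b)+\sum_l\big(U_l(t_l)-U_l(b_l)\big).$$
Each $b_l$ lies between $t_l-|I_0|$ and the first knot in $[t_l,1]$.

Fix the label $b\in G_1\cup\{z_*,1\}$ and condition on its value. Among the cells whose $I_0$ ends at $b$, let $\xi_b$ be the largest value of $m|t_l-b_l|$. Let $\nu_b$ be the number of these cells multiplied by $1+m|I_0|$.

The other labels of $G_1$ are independent, with density bounded above and below. Hence $m|I_0|$ and $\xi_b$ have uniform exponential tails. On the event $m|I_0|\le s$, the number of cells is at most
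$$\prod_l\big(1+\#\{\text{knots within }s/m\text{ of }t_l\}\big).$$
Each count is at most $4$ plus a binomial variable of mean $O(s)$. Summing over integer $s$ and using Cauchy–Schwarz gives $\mathbb E[\nu_b^2\mid b]\lesssim1$. A second use gives $\mathbb E[\nu_b\mathbb I(\xi_b\ge s-1)\mid b]\lesssim e^{-cs}$.

It follows that the conditional expectation of $\sum(1+m|I_0|)(f_e^\circ)^2$ over these cells is at most a constant times
$$F(b)^2+\sum_l\sum_{s\ge1}e^{-cs}\frac sm\int_{|t-t_l|\le s/m}U_l'(t)^2\,dt. \tag{8}$$
The $l$-th term can be omitted when $b\le\delta_l$, because then $b_l=t_l=0$.

For $b\in G_1$, averaging (8) over $b$ gives $O\big(\int F^2+m^{-2}\sum_l\int(U_l')^2\big)=O(R/m)$. For $b\in\{z_*,1\}$, averaging $F$ over an interval of length $1/m$ containing $b$ gives
$$F(b)^2\lesssim1+m\int F^2+m^{-1}\sum_l\int(U_l')^2,$$
so (8) is $O(R)$. Altogether,
$$\mathbb E\sum_e(1+m|I_0|)(f_e^\circ)^2\lesssim R. \tag{9}$$

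**Leaving one label out.** The feasible vectors $(f_e)$ form an affine space. Fix a cell $e$, with weight $\mu\ge1$. Either $f_e$ is constant on this space, or the minimum of the other terms subject to $f_e=y$ has the form $\alpha(y-y_0)^2+\text{const}$ with $\alpha\ge0$. In the second case the optimal value of $f_e$ is $\alpha y_0/(\alpha+\mu)$. In both cases, raising $\mu$ by one reduces $|f_e|$ by a factor of at most two.

Let $t$ be a new independent label, and let $f^+$ solve step 3 with $G_2\cup\{t\}$ in place of $G_2$. By the preceding paragraph, exchangeability, and the optimality of $f^+$,
$$\mathbb Ef(t)^2\le4\,\mathbb Ef^+(t)^2=\frac4{N+1}\mathbb E\sum_{t'\in G_2\cup\{t\}}f^+(t')^2\le\frac4{N+1}\mathbb E\sum_e(1+N_e^+)(f_e^\circ)^2,$$
where $N_e^+$ are the enlarged counts. Since $\mathbb E[N_e^+\mid G_1]\lesssim m|I_0|$, equation (9) bounds the right side by $O(R/m)$. The density of $t$ is bounded below, and the lemma follows. $\square$

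### A.4 Proof of Lemma 4

Taking $\gamma=0$ and $U_l=0$ gives $R\le m+1$. For the other claims, rescale $[0,1]$ to $[0,m]$ and put $n_l=m\delta_l\in[1,m/2]$. The expression in braces in (4) becomes $\int F^2+\sum_l\int(U_l')^2$.

**An oscillation bound.** For $h\in H^1(0,m)$, write $\nabla_lh(t)=h(t+n_l)-h(t)$ and
$$\mathcal E(h)=\int_0^m(h')^2+\sum_l\int_0^{m-n_l}(\nabla_lh)^2.$$
Let $\rho=m\Phi(m,\delta)$ for one margin, and $\rho=1$ for the margins of Theorem 2(b). With $\operatorname{osc}h=\max h-\min h$, we claim that
$$(\operatorname{osc}h)^2\lesssim\rho\,\mathcal E(h). \tag{10}$$

Put $n_0=1$, $n_{k+1}=m$ and $L_l=\lfloor n_{l+1}/n_l\rfloor$. For $s\in[0,1)$, regard the points $s+\sum_{l=0}^kj_ln_l$, with $0\le j_l<L_l$, as a grid of shape $L_0\times\dots\times L_k$. As $s$ varies, these points sweep out disjoint unit intervals in $[0,m]$. Hence, for some $s$, the sum of squared increments of $h$ along the grid edges is at most $\mathcal E(h)$.

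The squared oscillation on a graph is at most this sum times the largest effective resistance. That resistance is $O(\log 2b)$ for the $b\times b$ grid and $O(1)$ for the $b\times b\times b$ grid [14]. (The bounds for tori transfer to boxes by reflection.) We extend these facts as follows.

- In an $a\times b$ grid with $a\ge b$, each column of height $b$ lies in a square subgrid. By Cauchy–Schwarz, any two column averages differ by at most $(a\,\mathcal E(h)/b)^{1/2}$. The resistance is therefore $O(a/b+\log2b)$.
- A three-dimensional box with comparable sides is a connected union of boundedly many overlapping cubes. Its resistance is therefore $O(1)$.

For one margin the sides are $\asymp m\delta$ and $\asymp1/\delta$. For two margins all three sides are $\asymp m^{1/3}$. This proves (10) on the grid.

A step of length $n_l$ changes $h$ by $O(\sqrt{\mathcal E(h)})$, because $\nabla_lh$ has $H^1$ norm of that order on an interval of length at least one. The same holds for a step of length at most one. Every $t\in[0,m)$ has a greedy expansion $s'+\sum_lj_ln_l$ with $0\le j_l\le L_l$ and $s'\in[0,1)$. So $t$ reaches the grid in at most $k+2$ such steps, and (10) follows.

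**Duality.** Work in the Hilbert space $L^2(0,m)\oplus\bigoplus_lL^2(0,m-n_l)$. The number $\sqrt{R-1}$ is the distance from $(\mathbb I_{[0,mz_*]},0,\dots,0)$ to the subspace of vectors
$$\Big(-\gamma+\sum_l\big(U_l-U_l(\cdot-n_l)\big),\ U_1',\dots,U_k'\Big).$$
Let $(\varphi,\chi_1,\dots,\chi_k)$ be a unit vector orthogonal to this subspace, and put $h(t)=\int_0^t\varphi$. It suffices to show that $h(mz_*)^2\lesssim\rho$.

Varying $\gamma$ gives $h(m)=h(0)=0$. Varying $U_l$ and integrating by parts gives $\int U_l'(\nabla_lh+\chi_l)=0$. Hence $\nabla_lh=\kappa_l-\chi_l$ for a constant $\kappa_l$.

Set $\lambda=\kappa_k/n_k$ and $g(t)=h(t)-\lambda t$. Since
$$|\kappa_k|\sqrt{m/2}\le\|\nabla_kh\|_2+1\le2n_k,$$
we have $m\lambda^2\le8$. Therefore $\int(g')^2+\int(\nabla_kg)^2\lesssim1$. For $k=1$, (10) gives $(\operatorname{osc}g)^2\lesssim\rho$.

For $k=2$, we also have $\nabla_1g=\kappa-\chi_1$ for a constant $\kappa$. The integral of $\nabla_1g$ telescopes, and its absolute value is at most $n_1\operatorname{osc}g$. Thus $m\kappa^2\lesssim1+(n_1^2/m)(\operatorname{osc}g)^2$. By (10),
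$$(\operatorname{osc}g)^2\lesssim1+m^{-1/3}(\operatorname{osc}g)^2,$$
and so $\operatorname{osc}g\lesssim1$ for large $m$.

Finally, $h(t)=g(t)-(1-t/m)g(0)-(t/m)g(m)$, which gives $|h|\le\operatorname{osc}g$. $\square$

### A.5 Proof of Theorem 1

**Upper bound.** Apply Lemma 2. The group $G_3$ is uniform and independent of $f$. By (3), the estimate with unit weights is unbiased before clipping, so Lemma 3 gives
$$\mathbb E(\hat z_*-z_*)^2\le N^{-1}\mathbb E\int f^2\lesssim R/m^2. \tag{11}$$
Sum over the labels and apply Lemma 4. If $\delta<1/m$ or $\delta>1/4$, then $\Phi\asymp1$ and the bound $R\lesssim m$ suffices.

We now prove a lower bound for each of the three terms in $\Phi$.

**The term $\delta^2$.** The residues of $0$ and $1$ cut $\mathbb R/\delta\mathbb Z$ into at most two open arcs. Let $\Gamma$ be a longest one, so $|\Gamma|\ge\delta/2$. The points of $[0,1]$ with residue in $\Gamma$ form complete translates of one interval, of total length at least $1/3$.

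Reveal every degree outside this set. For the $m'$ degrees inside it, reveal $\lfloor z_i/\delta\rfloor$ and the order of their residues. This information determines the annotation. Conditionally on it, the residues are uniform order statistics on $\Gamma$, with total variance $|\Gamma|^2m'/(6(m'+1))$. This is at least $\delta^2/48$ when $m'\ge1$, an event of probability at least $1/3$. Hence $\bar\epsilon\gtrsim\delta^2$.

**A test-function bound.** Rescale to $[0,m]$ and put $n=m\delta$. Reveal the order of the $2m$ numbers $z_i$ and $z_i+n$, which we call *entries*. This determines the annotation. Conditionally on it, $z$ is uniform on a polytope. The slacks $s_e$ are the differences between consecutive entries, together with $\min_iz_i$ and $m-\max_iz_i$. By Lemma 1,
$$m^2\bar\epsilon\gtrsim\mathbb E\operatorname{tr}H^{-1}. \tag{12}$$

Let $\tau:\mathbb R\to[0,1]$ be Lipschitz, vanish outside $(0,m)$, and equal one on a unit interval $J$. Put
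$$\mathcal D(\tau)=\int_{\mathbb R}(\tau')^2+\int_{\mathbb R}\big(\tau(t+n)-\tau(t)\big)^2dt.$$
We claim that
$$\mathbb E\sum_{i:\,z_i\in J}(H^{-1})_{ii}\gtrsim1/\mathcal D(\tau). \tag{13}$$

Set $\eta=1/12$. Join distinct labels $i,j$ if $z_i-z_j$ is within $\eta$ of $\{0,n,-n\}$. Given $z_i$, this has probability at most $1/(2m)$. Integrating over both degrees also gives
$$\mathbb E\big[(\tau(z_i)-\tau(z_j))^2\,\mathbb I(i,j\text{ joined})\big]\lesssim\mathcal D(\tau)/m^2.$$

Let $h_i$ be the maximum of $\tau(z_j)$ over the connected component of $i$. Along a self-avoiding path of length $\ell$ from $i$ to a maximizer, $(h_i-\tau(z_i))^2$ is at most $\ell$ times the sum of the squared increments of $\tau$. We sum this bound over all self-avoiding paths. There are at most $m^{\ell+1}$ vertex sequences and $\ell$ choices of an edge. Integrating out the other vertices from the two ends gives
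$$\mathbb E\sum_i(h_i-\tau(z_i))^2\lesssim\sum_{\ell\ge1}\ell^2m^{\ell+1}(2m)^{-(\ell-1)}\frac{\mathcal D(\tau)}{m^2}\lesssim\mathcal D(\tau). \tag{14}$$

Consider consecutive entries $x<x'$, belonging to labels $i,j$. They contribute $(h_i-h_j)^2/(x'-x)^2$ to $h^\top Hh$. If $x'-x<\eta$, then $h_i=h_j$ and the contribution is zero. Otherwise it is at most a constant times
$$(h_i-\tau(x))^2+(h_j-\tau(x'))^2+\int_x^{x'}(\tau')^2.$$
The intervals $(x,x')$ are disjoint, and each entry belongs to at most two consecutive pairs. Moreover, $\mathbb E\sum_i(\tau(z_i+n)-\tau(z_i))^2\le\mathcal D(\tau)$. By (14), the expected sum of these contributions is $O(\mathcal D(\tau))$.

Let $\Omega$ be the event that no degree is within $\eta$ of $0$ or $m$, so $\Pr(\Omega)\ge5/6$. On $\Omega$, the two boundary slacks are handled in the same way, using $\tau(0)=\tau(m)=0$. Thus $\mathbb E[\mathbb I_\Omega\,h^\top Hh]\le C\mathcal D(\tau)$.

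The interval $J$ contains a label with probability at least $1-1/e$. By Markov's inequality, with probability at least $1-1/e-1/6-1/4>1/5$, it contains a label $i$ and also $h^\top Hh\le4C\mathcal D(\tau)$. For that label $h_i=1$, and Cauchy–Schwarz gives $(H^{-1})_{ii}\ge h_i^2/(h^\top Hh)$. This proves (13).

There are $\asymp m$ disjoint unit intervals $J$ in $[m/3,2m/3]$. If each admits a test function with $\mathcal D(\tau)\le D$, then (12) and (13) give
$$\bar\epsilon\gtrsim1/(mD). \tag{15}$$

**The term $(1+m\delta)^{-2}$.** Let $\tau$ equal one on $[m/3,2m/3]$ and decrease linearly to zero at $0$ and $m$. Then $\mathcal D(\tau)\le(1+n^2)\int(\tau')^2=6(1+n^2)/m$. Apply (15).

**The term $(\log m)/m$.** We may assume $m^{1/4}\le n\le m^{3/4}$, since otherwise one of the other two terms dominates. Let $t_0$ be the centre of $J$, and put $L=m^{1/4}/4$. For $|x|\le n/2$ and $j\in\mathbb Z$, define
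$$\tau(t_0+x+jn)=\Big(1-\frac{\log\max(1,|x|,|j|)}{\log L}\Big)_+.$$
This function is Lipschitz because $L<n/2$. It equals one on $J$, and it is supported within $L(n+1)<m/3$ of $t_0$. Finally,
$$\mathcal D(\tau)\lesssim\frac1{\log^2L}\sum_{|j|\le L+1}\int_{-L}^{L}\frac{dx}{\max(1,|x|,|j|)^2}\lesssim\frac1{\log m}.$$
Apply (15) once more. $\square$

### A.6 Proof of Theorem 2

(a) Among sets of volume $v$ in $\mathbb R^m$, a ball minimizes the second moment about the centroid. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so this moment is $\gtrsim mv^{1+2/m}$. If the outcomes have probabilities $v_j$, convexity gives
$$\bar\epsilon\gtrsim m\sum_jv_j^{1+2/m}\ge mQ^{-2/m}.$$
Under Assumption 1, the outcome is constant on each region cut out by at most $km^2$ hyperplanes. There are at most $\sum_{j\le m}\binom{km^2}{j}\le(ekm)^m$ such regions.

(b) The lower bound follows from (a). The upper bound follows from Lemma 2, equation (11) and Lemma 4. $\square$

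### A.7 Proof of Theorem 3

**Upper bounds.** The upper bound in (a) is trivial. For (b) and (c), apply Lemma 2 and write $\delta=\delta_1$. Then $\delta\le1/2$, so every window $W_t$ lies in $[0,1]$.

Condition on $z_*,G_1,G_2$. Put $\bar f=f-\int f$ and $\omega=\delta w$. By (3), the error before clipping is $X/Y$, where
$$X=\frac1N\sum_{t\in G_3}\bar f(t)\omega(t),\qquad Y=\frac1N\sum_{t\in G_3}\omega(t).$$

The probability of a window is $\pi(t)=\int_{W_t}p=\delta p(t)+O(\delta^2)$, and $\pi(t)\asymp\delta$. For $\nu\sim\operatorname{Bin}(N,\pi)$ we use the elementary facts
$$\mathbb E\frac{N+1}{1+\nu}=\frac{1-(1-\pi)^{N+1}}{\pi},\qquad \mathbb E(1+\nu)^{-j}\le\frac{j!}{(N\pi)^j}.$$
They give $p(t)\,\mathbb E\omega(t)=1+O(\delta+e^{-cm\delta})$ and $\mathbb E\omega(t)^2\lesssim1$.

Let $T=\mathbb E[X\mid G_4]=\int\bar f\omega p$. Since $\int\bar f=0$ and $\|\bar f\|_2\le\|f\|_2$,
$$\mathbb E(X-T)^2\lesssim\|f\|_2^2/m,\qquad|\mathbb ET|\lesssim(\delta+e^{-cm\delta})\|f\|_2.$$

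To bound the variance of $T$, let $T'$ be computed with one label $d\in G_4$ omitted from the counts. This changes $\omega(t)$ only when $d\in W_t$, and the set of such $t$ has length at most $2\delta$. The change is at most $\delta(N+1)/(1+\nu_t')^2$, where $\nu_t'$ counts the other labels of $G_4$ in $W_t$ and is independent of $d$. The Efron–Stein and Cauchy–Schwarz inequalities give
$$\operatorname{Var}T\le N\,\mathbb E(T-T')^2\lesssim N\delta\int\bar f(t)^2\,\pi(t)\,(N\delta)^{-2}dt\lesssim\|f\|_2^2/m.$$

Since $m\delta\ge C\log m$, we conclude that $\mathbb EX^2\lesssim(m^{-1}+\delta^2)\|f\|_2^2$. By a Chernoff bound, all counts $|G_4\cap W_t|$ with $t\in G_3$ are $O(m\delta)$, except with probability $m^{-3}$. Outside that event, $Y\gtrsim1$. Clipping and Lemma 3 now give
$$\mathbb E(\hat z_*-z_*)^2\lesssim(1+m\delta^2)R/m^2.$$
Summing over the labels and applying Lemma 4 proves the upper bounds in (b) and (c).

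**Lower bounds.** The uniform density belongs to $\mathcal P_K$, so Theorems 1 and 2 give the lower bounds $\Phi$ and $1/m$.

For the remaining bounds, let $z$ be uniform. Let $\psi$ be an increasing bijection of $[0,1]$ that preserves the annotation when applied to every coordinate. Every estimator satisfies
$$\mathbb E\|\hat z-z\|_2^2+\mathbb E\|\hat z-\psi(z)\|_2^2\ge\tfrac12\,\mathbb E\|z-\psi(z)\|_2^2. \tag{16}$$

For (a), take $\psi(t)=t+\eta t(1-t)$. For (b), take $\psi(t)=t+\eta\delta^2B(t)$. Here $B$ is $\delta$-periodic and consists of a fixed smooth bump whose support is rescaled to the arc $\Gamma$ of Section A.5. This second map fixes $0$ and $1$ and satisfies $\psi(t+\delta)=\psi(t)+\delta$, so it preserves all comparisons.

In both cases, $\psi'-1$ and $\psi''$ are $O(\eta)$. For a small absolute constant $\eta$, the density of $\psi(z_i)$ therefore lies in $\mathcal P_2$. The right side of (16) is of order $m$ in the first case and $m\delta^4$ in the second. $\square$

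### A.8 Proof of Proposition 1

Treat each margin $\delta$ separately, and insert the labels one at a time. After $j$ insertions, the twin classes of these $j$ labels and their order are known. For a new label $t$, we must find the earlier labels below $t-\delta$ and those above $t+\delta$.

For each threshold, run a binary search on one representative per class. This leaves at most two classes undecided, and we compare $t$ with all their members.

By (7) with $j$ in place of $m$, all classes have diameter $O((\log m)/j)$, except with probability $O(m^{-2})$. By a Chernoff bound, they then have $O(\log m)$ members each, except with probability $O(m^{-2})$. An insertion never needs more than $O(m)$ comparisons, so its expected cost is $O(\log m)$. Summing over the $m$ insertions proves the claim. $\square$
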